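# Beyond the √n-rate in a location mixture model: How accurately can the two centers be located?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mixture of two shifts of an unknown symmetric log-concave density. We assume that the mixing probability stays away from 0, 1/2 and 1, and that the distance between the locations is at least a fixed multiple of the scale of the density. We then determine the best possible accuracy at every individual mixture. The lower and upper bounds are explicit and non-asymptotic, and they match up to constants. The midpoint of the locations can be estimated at the same rate as if the density were known, but the locations themselves in general cannot. For overlapping semicircle components, the optimal rate is $n^{-2/3}$ for the midpoint and $(n\log n)^{-1/2}$ for each location. The largest loss caused by not knowing the density is of exact order $n^{1/4}$. An example shows that without the separation assumption the underlying two-point bound is no longer attainable.

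## 1. Introduction

### 1.1. The model and earlier work

Let $X_1,\dots,X_n$ be independent with density
$$f(x)=p\,g(x-\mu_1)+q\,g(x-\mu_2),\qquad q=1-p,\quad \mu_1<\mu_2, \tag{1.1}$$
where $g$ is an unknown even density. We call $m=(\mu_1+\mu_2)/2$ the midpoint and $s=\mu_2-\mu_1$ the span.

Bordes et al. (2006) and Hunter et al. (2007) proved identifiability for $p\notin\{0,1/2,1\}$. Estimators converging at the $\sqrt n$-rate have been built from moments (Maiboroda, 2008) and from Fourier transforms (Butucea and Vandekerkhove, 2014). Balabdaoui (2017) established asymptotic normality of the Hodges-Lehmann estimator of Hunter et al., with log-concave $g$ as the main application. Estimation of such a $g$ is treated by Balabdaoui and Doss (2018).

### 1.2. Faster rates with a single component

One of the examples of Balabdaoui (2017) is the uniform density, whose center can be estimated at the rate $1/n$ when there is only one component. In the one-component problem, not knowing $g$ costs very little. Stone (1975) showed this for finite Fisher information. Kao et al. (2024) obtained faster rates adaptively for certain compactly supported laws. Compton and Valiant (2025) matched the known-density rate, up to logarithms, for mixtures of symmetric log-concave densities with a *common* center. Wang and Gao (2026) removed the logarithms for a class containing all symmetric log-concave densities. These results do not cover (1.1), which has two centers and is neither symmetric nor, in general, unimodal.

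### 1.3. Question, results and restrictions

We ask how far the $\sqrt n$-rate can be improved in (1.1). Fix $\eta\in(0,1/8]$, and let $\mathcal P_\eta$ be the set of laws (1.1) with $g$ even and log-concave and
$$\eta\le p\le1-\eta,\qquad |p-1/2|\ge\eta,\qquad s\,g(0)\ge\eta. \tag{1.2}$$
The components may overlap heavily, and no smoothness is required.

At every law in $\mathcal P_\eta$ we find, up to constants depending only on $\eta$, the shortest possible confidence interval for each parameter. One procedure attains these lengths at all laws simultaneously. For the midpoint the answer is the one-component rate. For the span and the locations it can be worse by a power of $n$, so the cost-free adaptation of Wang and Gao fails with two components.

The reason is that the outer tails of the mixture cannot distinguish a larger span from a wider $g$. The span has to be read from the inner tails, each of which is observed against the background of the other component.

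Our procedure uses $\eta$ and the confidence level. We do not optimize constants or derive limit distributions.

### 1.4. Plan of the paper

Section 2 states the matching bounds. Section 3 gives examples, the worst loss due to the unknown density, and a counterexample for poorly separated components. The proofs are collected in Section 4.

## 2. The optimal accuracy at a given mixture

### 2.1. Two truncated information integrals

Let $\bar G(x)=\int_x^\infty g$, and let $a\le\infty$ be the right endpoint of the support of $g$. For $\sigma\ge0$ put $b_\sigma(x)=\max\{g(x),g(x-\sigma)\}$. On $[0,a)$ define
$$w=\bar G/g,\qquad \rho_\sigma=g/b_\sigma,\qquad v_\sigma=\rho_\sigma\bar G .$$
For $0<\varepsilon\le1/8$ let
$$I_\sigma(\varepsilon)=\int_{\{0\le x<a:\ v_\sigma(x)\ge\varepsilon\}}\frac{\rho_\sigma(x)g(x)}{w(x)^2}\,dx,\qquad r_\sigma(\varepsilon)=\sqrt{\frac{\varepsilon}{I_\sigma(\varepsilon)}} . \tag{2.1}$$
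Only $\sigma=0$ and $\sigma=s$ are needed. We have $\rho_0=1$, and $r_0$ is an integral version of the quantile formula of Wang and Gao (2026). The factor $\rho_s\le1$ accounts for the other component. It lowers the integrand and shortens the range of integration, so $r_0\le r_s$.

Given $\alpha\in(0,1/20]$, we set $\varepsilon=\log(1/\alpha)/n$ and define, for $P\in\mathcal P_\eta$,
$$R_p(P)=\sqrt\varepsilon,\qquad R_m(P)=r_0(\varepsilon),\qquad R_s(P)=R_{\mu_1}(P)=R_{\mu_2}(P)=r_s(\varepsilon).$$
In this section $\tau$ is any of $p,m,s,\mu_1,\mu_2$, and $c,C,\varepsilon_0$ are positive constants depending only on $\eta$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 2.2. Deriving the lower bound

The following bound holds at each law separately, in the spirit of Cai, Low and Xia (2013).

**Theorem 2.1.** *Let $\varepsilon\le\varepsilon_0$. For every $P\in\mathcal P_\eta$ there is $Q\in\mathcal P_\eta$ with*
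$$H^2(P,Q)\le\varepsilon/8,\qquad |\tau(Q)-\tau(P)|\ge cR_\tau(P).$$
*Consequently:*

1. *Under $P$ or under $Q$, any estimator of $\tau$ has error at least $cR_\tau(P)/2$ with probability greater than $\alpha$.*
2. *Any confidence interval for $\tau$ with coverage at least $1-\alpha$ on $\mathcal P_\eta$ has length at least $cR_\tau(P)$ with $P$-probability greater than $\alpha$.*

*In the submodel where $g$ is known, the same holds for $m,s,\mu_1,\mu_2$ with $r_0(\varepsilon)$ in place of $R_\tau(P)$.*

### 2.3. Attaining the lower bound

**Theorem 2.2.** *Let $\varepsilon\le\varepsilon_0$. There are statistics $\hat\tau$ and $\hat R_\tau$, depending only on the data, $\alpha$ and $\eta$, such that under every $P\in\mathcal P_\eta$, with probability at least $1-\alpha$,*
$$|\hat\tau-\tau(P)|\le\hat R_\tau\quad\text{and}\quad cR_\tau(P)\le\hat R_\tau\le CR_\tau(P)\qquad\text{for all five }\tau.$$
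*If the statistics may also depend on $g$, the same holds for $m,s,\mu_1,\mu_2$ with $r_0(\varepsilon)$ in place of $R_\tau(P)$.*

Thus $\hat\tau\pm\hat R_\tau$ is a valid confidence interval whose length has the optimal order at every point of $\mathcal P_\eta$. The two theorems also identify the local Hellinger modulus, and show that the alternative in Theorem 2.1 has the same rate as $P$.

**Corollary 2.3.** *Let $\varepsilon\le\varepsilon_0$, $P\in\mathcal P_\eta$ and $\mathcal B=\{Q\in\mathcal P_\eta:H^2(P,Q)\le\varepsilon/8\}$. Then*
$$cR_\tau(P)\le\sup_{Q\in\mathcal B}|\tau(Q)-\tau(P)|\le CR_\tau(P),$$
*and $c\le R_\tau(Q)/R_\tau(P)\le C$ for all $Q\in\mathcal B$.*

**Remark 2.4.** The Hodges-Lehmann estimator integrates the square of a symmetry identity, equation (1.4) in Balabdaoui (2017), over the whole line. We solve a smoothed version of that identity separately at geometrically spaced tail levels, and average the solutions. The geometric grid and the inverse-variance weights computed from held-out data are taken from Wang and Gao (2026).

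The additional difficulty is that the inner tails are not described by sample quantiles. We recover them from
$$qf(m+z)-pf(m-z)=(q-p)\,g(z-s/2), \tag{2.2}$$
after first estimating $m$ at its faster rate. The resulting equations are not monotone, so their roots are tracked from coarse to fine levels.

## 3. The limits of adaptation: Some examples

Let $g(x)\propto(1-x^2)_+^\gamma$ with $\gamma\ge0$, where $\gamma=0$ means the uniform density on $[-1,1]$. With $t=1-x$ we have $g\asymp t^\gamma$, $\bar G\asymp t^{1+\gamma}$ and $w\asymp t$. If $s\ge2$, then $\rho_s=1$ and $r_s=r_0$. If $s<2$ is fixed, then $\rho_s\asymp t^\gamma$, and
$$I_0(\varepsilon)\asymp\int_{\varepsilon^{1/(1+\gamma)}}^1t^{\gamma-2}dt,\qquad I_s(\varepsilon)\asymp\int_{\varepsilon^{1/(1+2\gamma)}}^1t^{2\gamma-2}dt .$$
For fixed $\alpha$ and a fixed identifiable mixture with $s<2$, the optimal rates are therefore as follows.

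| $\gamma$ | $m$; also $s,\mu_1,\mu_2$ if $g$ is known | $s,\mu_1,\mu_2$ if $g$ is unknown |
|---|---|---|
| $0$ (uniform) | $n^{-1}$ | $n^{-1}$ |
| $(0,1/2)$ | $n^{-1/(1+\gamma)}$ | $n^{-1/(1+2\gamma)}$ |
| $1/2$ (semicircle) | $n^{-2/3}$ | $(n\log n)^{-1/2}$ |
| $(1/2,1)$ | $n^{-1/(1+\gamma)}$ | $n^{-1/2}$ |
| $1$ (Epanechnikov) | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |
| $>1$ | $n^{-1/2}$ | $n^{-1/2}$ |

Both families of exponents occur for singularities of known shape (Ibragimov and Has'minskii, 1981). Here they occur for the same parameter of the same law, according to whether $g$ is known. For the Gaussian and Laplace densities, the other two examples of Balabdaoui (2017), $I_0$ is bounded and the $\sqrt n$-rate cannot be improved.

Power-law edges do not give the largest loss.

**Proposition 3.1.** *There is an absolute constant $C$ such that $r_s(\varepsilon)\le C\varepsilon^{-1/4}r_0(\varepsilon)$ for all even log-concave $g$, all $s>0$ and all $\varepsilon\le1/8$. For $s=1$ and $g(x)\propto(1+\varepsilon^{1/4}-|x|)\mathbb 1_{|x|\le1}$, we have $r_0(\varepsilon)\asymp\varepsilon^{3/4}$ and $r_s(\varepsilon)\asymp\varepsilon^{1/2}$ as $\varepsilon\to0$.*

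By Theorem 2.2 and Corollary 2.3, one estimator attains the local Hellinger modulus everywhere on $\mathcal P_\eta$. This becomes impossible in the poorly separated regime about which Balabdaoui (2017) warns. Let $\mathcal P'_\eta$ be defined as $\mathcal P_\eta$, with the last condition in (1.2) replaced by $s>0$.

**Theorem 3.2.** *For all large $n$ there is a finite set $\mathcal Q_n\subset\mathcal P'_\eta$ with the following properties, where $C$ depends only on $\eta$.*

1. *$|p(Q)-p(P)|\le Cn^{4/9}H(P,Q)$ for all $P\in\mathcal Q_n$ and $Q\in\mathcal P'_\eta$.*
2. *Every estimator of $p$ based on $n$ observations has error at least $1/4$ with probability at least $1/4$ under some $P\in\mathcal Q_n$.*

At Hellinger radius $n^{-1/2}$ the modulus is thus $O(n^{-1/18})$ throughout $\mathcal Q_n$, and yet no estimator is uniformly consistent there.

## 4. Proofs

Our bounds and procedures are equivariant under increasing affine maps. Except in explicit examples, we therefore assume $g(0)=1/2$, so that $s\ge2\eta$ on $\mathcal P_\eta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$ and on constants already fixed. Three large constants $A_0,A_1,A_2$ are chosen in this order, and $\varepsilon_0$ is chosen last.

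### 4.1. Some consequences of log-concavity

We drop the index $\sigma$ where possible.

**Lemma 4.1.** *Let $0\le x<a$, $\delta\ge0$, $0<\varepsilon\le1/8$ and $0<\kappa\le1$.*

(a) *$w$ and $\rho$ are continuous and nonincreasing, $w\le1$, and $\rho\ge2g\ge2\bar G$.*

(b) *$\bar G(x+t)\le\bar G(x)e^{-t/w(x)}$ for all real $t$, and $g(x+\delta)\ge g(x)(1-\delta/w(x))$.*

(c) *$b(y)\le b(x)e^{|y-x|/w(x)}$ for all real $y$.*

(d) *$3/16\le I(\varepsilon)\le I(\kappa\varepsilon)\le7\kappa^{-2}I(\varepsilon)$.*

(e) *$\int_0^a\{g(y)-g(y+\delta)\}^2/b(y)\,dy\le\delta^2I(\varepsilon)+\varepsilon$.*

(f) *$H^2(g,g(\cdot+\delta))\le5\delta^2I_0(\varepsilon)+2\varepsilon$.*

*Proof.* (a) The function $\bar G$ is log-concave with logarithmic derivative $-1/w$, and $w(0)=1$. For $x\le\sigma/2$ we have $\rho(x)=1$. For $x\ge\sigma/2$ we have $\rho(x)=g(x)/g(x-\sigma)$, which is nonincreasing by log-concavity. Finally, $b\le1/2$.

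(b) The first inequality is the tangent bound for $\log\bar G$. For the second we may assume $\delta<w(x)$. Divide $\bar G(x+\delta)\ge\bar G(x)-\delta g(x)>0$ by $w(x+\delta)\le w(x)$.

(c) For $0\le y\le x$, (a) and (b) give $g(y)=\bar G(y)/w(y)\le g(x)e^{|y-x|/w(x)}$. The same bound is trivial for $y\ge x$. Apply it to $x'=\min(x,|x-\sigma|)$ and $y'=\min(|y|,|y-\sigma|)$. These satisfy $b(x)=g(x')$, $b(y)=g(y')$, $|x'-y'|\le|x-y|$ and $w(x')\ge w(x)$.

(d) Let $x_\varepsilon$ solve $v(x_\varepsilon)=\varepsilon$. Since $v\ge2\bar G^2$, we have $\bar G(x_\varepsilon)\le1/4$, and hence $x_\varepsilon\ge1/2$. Thus $I(\varepsilon)\ge\int_0^{x_\varepsilon}2\bar Gg\ge3/16$.

Put $w_*=w(x_\varepsilon)$. On $[x_\varepsilon-w_*/2,x_\varepsilon]$ we have $\rho g\ge\varepsilon/w_*$ and, by (b), $w^2\le e\,w_*^2$. Therefore
$$I(\varepsilon)\ge\varepsilon/(6w_*^2). \tag{4.1}$$
On $[x_\varepsilon,x_{\kappa\varepsilon}]$ we have $w=v/(\rho g)\ge\kappa w_*$. Also $\int_{x_\varepsilon}^a\rho g\le\varepsilon$. Hence $I(\kappa\varepsilon)-I(\varepsilon)\le\varepsilon/(\kappa w_*)^2\le6\kappa^{-2}I(\varepsilon)$.

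(e) The integrand is at most $\delta^2\rho g/w^2$ on $[0,x_\varepsilon]$ by (b), and at most $\rho g$ beyond $x_\varepsilon$.

(f) The Hellinger integrand is symmetric about $-\delta/2$. Its integral over $[0,\infty)$ is bounded by (e) with $\sigma=0$. On $[-\delta/2,0]$ it is at most $g(0)-g(\delta)\le\delta/2$. Conclude with $I_0\ge3/16$. □

### 4.2. Proof of the lower bound

*Proof of Theorem 2.1.* Let $\kappa$ be a small constant. By Lemma 4.1(d), $r_\sigma(\kappa\varepsilon)\ge\kappa^{3/2}r_\sigma(\varepsilon)/3$.

For $\tau=p$, move $p$ by $\sqrt{\kappa\varepsilon}$ within (1.2). This gives $H^2\le\kappa\varepsilon/(pq)$. For $\tau=m$, and for all four location parameters when $g$ is known, move $\mu_1$ to the left or $\mu_2$ to the right by $r_0(\kappa\varepsilon)$. Lemma 4.1(f) and convexity of $H^2$ give $H^2\le7\kappa\varepsilon$.

For $s,\mu_1,\mu_2$ with $g$ unknown, put $\delta=r_s(\kappa\varepsilon)$, so that $\delta^2\le16\kappa\varepsilon/3\le1/4$. We cut out the middle of $g$ and move the components apart:
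$$g_\delta(x)=g(|x|+\delta)/z,\qquad z=2\bar G(\delta)\ge1/2,$$
$$f_\delta(y)=p\,g_\delta(y-\mu_1+\delta)+q\,g_\delta(y-\mu_2-\delta).$$
(The opposite operation, inserting a flat piece at the mode, is used for another purpose by Balabdaoui and Doss, 2018.) The density $g_\delta$ is even and log-concave, and $g_\delta(0)=1/(2w(\delta))\ge g(0)$. So $f_\delta$ defines a law $Q\in\mathcal P_\eta$, in which each location has moved by $\delta$ and the span by $2\delta$.

Up to the factor $z$, the outer halves of the components are unchanged:
$$f(y)-zf_\delta(y)=p\,\Delta(y-\mu_1)+q\,\Delta(\mu_2-y),$$
where $\Delta(x)=\{g(x)-g(x+2\delta)\}\mathbb 1_{x>-\delta}\ge0$. On $[-\delta,0]$ we have $\Delta^2/b_s\le\Delta\le\delta$. Lemma 4.1(e) then gives $\int\Delta^2/b_s\le5\kappa\varepsilon+\delta^2\le11\kappa\varepsilon$. Both $f(\mu_1+x)$ and $f(\mu_2-x)$ are at least $\eta b_s(x)$, so
$$(1-z)^2+z^2\chi^2(Q,P)=\int\frac{(f-zf_\delta)^2}{f}\le\frac{22\kappa\varepsilon}{\eta}.$$
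Since $H^2\le\chi^2$, a small $\kappa$ yields $H^2(P,Q)\le\varepsilon/8$ in all cases.

By Le Cam's inequality, the two error probabilities of any test between $P^n$ and $Q^n$ sum to at least
$$\tfrac12(1-H^2/2)^{2n}\ge\tfrac12\alpha^{1/4}>3\alpha. \tag{4.2}$$
This proves assertion 1. If assertion 2 failed, the test that chooses $Q$ when the interval contains $\tau(Q)$ would have errors at most $2\alpha$ and $\alpha$, contradicting (4.2). □

### 4.3. Proof of the upper bound

Split the sample into four blocks of size $N=\lfloor n/4\rfloor$. Throughout, $\xi$ has density $g$. Statistics that are undefined on an exceptional event may be given arbitrary values there.

#### Pilot estimators and the grid

**Lemma 4.2.** *The first block yields estimators $\tilde p,\tilde\mu_1,\tilde\mu_2$ whose errors are all $\lesssim\sqrt\varepsilon$ with probability at least $1-\alpha/10$.*

*Proof.* We use moments, as in Maiboroda (2008). The odd cumulants of (1.1) do not depend on $g$:
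$$\kappa_1=\mu_1+qs,\qquad\kappa_3=pq(p-q)s^3,\qquad\kappa_5=\kappa_3(1-12pq)s^2 .$$
With $z=pq$ and real cube roots, $\kappa_5/\kappa_3^{5/3}=(1-12z)\{z^2(1-4z)\}^{-1/3}$. This maps $(0,1/4)$ onto $\mathbb R$, with derivative $-\frac23z\{z^2(1-4z)\}^{-4/3}<0$. Hence $(p,\mu_1,\mu_2)\mapsto(\kappa_1,\kappa_3,\kappa_5)$ is a diffeomorphism from the identifiable parameters onto $\{\kappa_3\ne0\}$. Apply its inverse to the empirical cumulants of $k$ observations.

For the analysis, write $(X-\mu_1)/s=L+\xi/s$ with a label $L\in\{0,1\}$, and let $p_k$ be the proportion of zero labels. Given the labels, the first five empirical moments are unbiased for those of the mixture with parameters $(p_k,0,1)$. Their conditional variances are $\lesssim1/(ks^2)$, because $s\ge2\eta$ and $\bar G(t)\le e^{-t}/2$.

By Chebyshev's inequality, for $k\ge k_0(\eta)$ and with probability at least $0.9$, we have $|p_k-p|\lesssim k^{-1/2}$ and the rescaled estimate is within $O(1/(s\sqrt k))$ of $(p_k,0,1)$. On the original scale all three errors are then $O(k^{-1/2})$. Now divide the block into $\lceil10\log(1/\alpha)\rceil$ equal groups, take coordinatewise medians, and apply Hoeffding's inequality. □

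Define $\tilde q,\tilde m,\tilde s$ from these estimators. Let $u_j=(\eta/8)^j$ and $J_0=\max\{j:u_j\ge A_0\varepsilon\}$. With $\mathbb F_N$ the empirical distribution function of the first block, put
$$y_j=\tfrac12\{\mathbb F_N^{-1}(1-u_j)-\mathbb F_N^{-1}(u_j)\},\qquad x_j=y_j-s/2\qquad(1\le j\le J_0+1),$$
and $d_j=y_{j+1}-y_j$. The $y_j$ and $d_j$ are observable, while the $x_j$ are not.

By Chernoff's bound, the true mass beyond each of these sample quantiles lies in $[u_j/2,2u_j]$, except with probability $4\sum_je^{-cNu_j}$. This is at most $\alpha/10$ for large $A_0$. Both $P(X>\mu_2+x)$ and $P(X<\mu_1-x)$ lie between $\eta\bar G(x)$ and $\bar G(x)$. Hence
$$u_j/2\le\bar G(x_j)\le2u_j/\eta. \tag{4.3}$$
From now on we condition on the first block, and assume (4.3) and the event of Lemma 4.2.

Write $w_j=w(x_j)$. By (4.3), $x_1\ge1/2$ and $\bar G(x_j)\lesssim\bar G(x_{j+1})\le\bar G(x_j)/2$. Monotonicity of $g$ and Lemma 4.1(b) give
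$$w_j/2\le d_j\lesssim w_j,\qquad g(x_j)\asymp u_j/d_j .$$
Each of $\bar G,g,w,\rho,b$ varies by at most a constant factor on $[x_j,x_{j+1}]$. For $g$ this follows from $g(x_j)\ge g(x)\ge\bar G(x_{j+1})/w_j$. For $\rho$ it then follows from Lemma 4.1(a) and (c). The same argument applies on $[0,x_1]$.

Put $\rho_j=\rho(x_j)$, $v_j=\rho_ju_j$ and $\lambda_j=v_j/\varepsilon$. Then $d_1\asymp v_1\asymp1$, $d_{j+1}\asymp d_j$ and $v_j\lesssim v_{j+1}\le v_j/2$. Summing over cells gives
$$\sum_{j\le J}\frac{v_j}{d_j^2}\asymp\int_0^{x_{J+1}}\frac{\rho g}{w^2}=I(v(x_{J+1})). \tag{4.4}$$
By Lemma 4.1(d), this is of order $I(\varepsilon)$ whenever $v_J\asymp\varepsilon$.

Finally, let $T(z)=\min(z,1,3-z)_+$ and
$$\psi_j(x)=T\Big(\frac{x-x_j}{d_j}\Big),\qquad\Psi_j(y)=T\Big(\frac{y-y_j}{d_j}\Big)=\psi_j(y-s/2).$$
The functions $\Psi_j$ are observable.

#### Tracking and averaging the roots

Fix $\sigma\in\{0,s\}$, condition on all blocks used so far, and let $\mathbb P_N$ be the empirical measure of a fresh block. Consider estimating functions for a real parameter $\tau$ of the form
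$$S_j(\tau+\delta)=\sum_{k=1}^4\tilde c_k\,\mathbb P_N\psi_j(Y_k+\zeta_k\delta)-a_j,\qquad j\le J_0 .$$
Here $\zeta_k\in\{-1,0,1\}$, the $\tilde c_k$ and $a_j$ are constants, and each $Y_k$ is $\pm X$ plus a constant. Starting from $t_0$, let $t_j$ be the zero of $S_j$ closest to $t_{j-1}$. Take the smaller one in a tie, and $t_j=t_{j-1}$ if there is none. We assume the following.

- **(A1)** $|t_0-\tau|\lesssim\sqrt\varepsilon$, and $|\tilde c_k-c_k|\lesssim\sqrt\varepsilon$ for some $c_k\in[-1,1]$.
- **(A2)** There are variables $Y_k^\circ$, with densities at most $b$ on $[0,\infty)$, such that the laws of $Y_k$ and $Y_k^\circ$ satisfy $H^2\lesssim\varepsilon$.
- **(A3)** Let $M_j(\delta)=\sum_kc_kE\psi_j(Y_k^\circ+\zeta_k\delta)-a_j$. There are $\beta_j$ with $|\beta_j|\asymp u_j/d_j$ such that, for $|\delta|\le w_j/2$,
$$|M_j(0)|\lesssim\sqrt\varepsilon\,u_j,\qquad|M_j(\delta)-M_j(0)-\beta_j\delta|\lesssim u_j\delta^2/d_j^2 .$$

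**Proposition 4.3.** *Let $A\ge A_0$ be large enough in terms of $\eta$ and the constants in (A1)–(A3), and let $J_A=\max\{j:v_j\ge A\varepsilon\}$. Let $1\le J\le J_A$ and $W_j\asymp v_j/d_j^2$ be fixed given the earlier blocks, and put $W=\sum_{j\le J}W_j$. With probability at least $1-\alpha/10$, the bounds (4.7) below hold, and*
$$|t_j-\tau|\lesssim d_j\lambda_j^{-1/3}\quad(j\le J_A),\qquad\Big|\frac1W\sum_{j\le J}W_jt_j-\tau\Big|\lesssim\sqrt{\varepsilon/W}.$$
*The implied constants do not depend on $A$.*

*Proof.* **Deviation bounds.** For a given $k$, let $Q$, $Q^\circ$ and $\mathbb Q_N$ be the law of $Y_k$, the law of $Y_k^\circ$ and the empirical law of $Y_k$. The Cauchy-Schwarz inequality gives, for bounded $\varphi$,
$$|Q\varphi-Q^\circ\varphi|\le2H\sqrt{Q^\circ\varphi^2}+H^2\|\varphi\|_\infty . \tag{4.5}$$
Applied to $\varphi^2$, this yields $Q\varphi^2\lesssim Q^\circ\varphi^2+\varepsilon\|\varphi\|_\infty^2$. By Bernstein's inequality and (A1), for $z\ge\varepsilon$,
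$$|\tilde c_k\mathbb Q_N\varphi-c_kQ^\circ\varphi|\lesssim\sqrt{z\,Q^\circ\varphi^2}+z\|\varphi\|_\infty \tag{4.6}$$
with probability at least $1-2e^{-nz}$.

Similarly, for an interval $B$, with probability at least $1-4e^{-nz}$ all intervals $U\subset B$ satisfy $|\mathbb Q_N(U)-Q^\circ(U)|\lesssim\sqrt{zQ^\circ(B)}+z$. To see this, apply Bernstein's inequality to the number of points in $B$, apply the Dvoretzky-Kiefer-Wolfowitz inequality conditionally on that number, and use (4.5).

Take $B_j=[x_j-w_j/2,\,x_j+3d_j+w_j/2]\subset[0,\infty)$ and $z=\varepsilon\lambda_j^{1/3}$. By Lemma 4.1(c), $Q^\circ(B_j)\lesssim b(x_j)d_j\asymp u_j/\rho_j$. We obtain, for all $k$ and $j\le J_A$,
$$\sup_{U\subset B_j}|\mathbb Q_N(U)-Q^\circ(U)|\lesssim u_j\lambda_j^{-1/3}. \tag{4.7}$$
Since $\lambda_j\ge A2^{J_A-j}$, the exceptional probability $16\sum_j\alpha^{\lambda_j^{1/3}}$ is at most $\alpha/20$ for large $A$. The same bound holds for $\tilde c_k\mathbb Q_N-c_kQ^\circ$, because $\sqrt\varepsilon\,Q^\circ(B_j)\le\sqrt{\varepsilon Q^\circ(B_j)}$.

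**Localization.** Let $|\delta|\le w_j/2$. Then $\psi_j(\cdot+\delta)$ is an average of indicators of subintervals of $B_j$, and $d_j\psi_j'(\cdot+\delta)$ is a difference of two such indicators. From (4.7), (A3) and $\sqrt\varepsilon\le\lambda_j^{-1/2}$ we get $|S_j(\tau)|\lesssim u_j\lambda_j^{-1/3}$ and
$$|S_j(\tau+\delta)-S_j(\tau)-\beta_j\delta|\lesssim\frac{u_j|\delta|}{d_j}\Big(\lambda_j^{-1/3}+\frac{|\delta|}{d_j}\Big). \tag{4.8}$$
For a small constant $c_*$ and large $A$, the left side is at most $|\beta_j\delta|/2$ when $|\delta|\le c_*d_j$. Hence $S_j$ has a zero within $h_j=C_*d_j\lambda_j^{-1/3}$ of $\tau$, and every zero within $c_*d_j$ of $\tau$ is within $h_j$. Neither $c_*$ nor $C_*$ depends on $A$.

We have $|t_0-\tau|\lesssim h_1$ and $h_{j-1}\lesssim h_j$. Inductively, $|t_j-\tau|\le2|t_{j-1}-\tau|+h_j\le c_*d_j$ for large $A$, and so $|t_j-\tau|\le h_j$. Substituting in (4.8) gives
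$$t_j-\tau=-S_j(\tau)/\beta_j+O(d_j\lambda_j^{-2/3}). \tag{4.9}$$

**Averaging.** Multiply (4.9) by $W_j$ and sum over $j\le J$. By Cauchy-Schwarz and the geometric decay of $v_j$,
$$\sum W_jd_j\lambda_j^{-2/3}\lesssim\sqrt\varepsilon\sum W_j^{1/2}\lambda_j^{-1/6}\lesssim\sqrt{\varepsilon W},$$
$$\sum W_j|M_j(0)/\beta_j|\lesssim\sqrt\varepsilon\sum(W_jv_j)^{1/2}\lesssim\sqrt{\varepsilon W}.$$
The remaining sum $\sum W_j\{S_j(\tau)-M_j(0)\}/\beta_j$ consists of four terms of the type (4.6), with $\varphi=\sum W_j\psi_j/\beta_j$. Since $|W_j/\beta_j|\asymp\rho_j/d_j$,
$$\|\varphi\|_\infty\lesssim\sum(W_j/v_j)^{1/2}\lesssim\sqrt{W/\varepsilon}.$$
Put $\gamma_j=\rho_j\sqrt{b(x_j)}/d_j$. By (A2) and Lemma 4.1(c),
$$Q^\circ\varphi^2\lesssim\Big\|\sum\gamma_j\mathbb 1_{[x_j,x_j+3d_j]}\Big\|_2^2\lesssim\sum\gamma_j^2d_j\asymp W.$$
The middle inequality is a standard duality argument. For $\chi\ge0$ in $L^2$ with uncentered maximal function $\chi^*$, we have $\int_{x_j}^{x_j+3d_j}\chi\le3\int_{x_j}^{x_{j+1}}\chi^*$. The cells $[x_j,x_{j+1})$ are disjoint, and $\|\chi^*\|_2\lesssim\|\chi\|_2$ by the Hardy-Littlewood inequality.

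Now (4.6) with $z=3\varepsilon$ bounds the remaining sum by $O(\sqrt{\varepsilon W})$, except with probability $8\alpha^3\le\alpha/20$. □

#### The estimators

*Proof of Theorem 2.2.* Let $\Lambda_j(y)=E\psi_j(\xi+y)$. Then
$$d_j\Lambda_j'(y)=P(x_j<\xi+y<x_{j+1})-P(x_j+2d_j<\xi+y<x_j+3d_j).$$
Monotonicity of $g$ and Lemma 4.1(b), (c) give three facts:

- $d_j\Lambda_j'(0)\ge(1/2-e^{-1})\bar G(x_j)$.
- On $(-\infty,w_j/2]$, $\Lambda_j'$ is Lipschitz with constant $\lesssim u_j/d_j^2$.
- On the same range, $0\le d_j\Lambda_j'(y)\le\bar G(x_j)e^{y/w_j}$. In particular, $\Lambda_j'(y)\lesssim u_j$ for $y\le-\eta$.

**The midpoint.** On the second block, take $\sigma=0$, $\tau=m$, $t_0=\tilde m$ and
$$S_j(t)=\mathbb P_N\big[\tilde p\,\Psi_j(X-t)-\tilde q\,\Psi_j(t-X)+\tilde q\,\Psi_j(X-\tilde m-\tilde s)-\tilde p\,\Psi_j(\tilde m-\tilde s-X)\big].$$
Here $Y_1=X-\mu_2$, $Y_2=\mu_1-X$, $Y_3=Y_1-s+O(\sqrt\varepsilon)$ and $Y_4=Y_2-s+O(\sqrt\varepsilon)$. Each is a mixture of nonpositive shifts of $\xi$, so (A2) holds with $Y_k^\circ=Y_k$. With coefficients $(p,-q,q,-p)$,
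$$M_j(\delta)=pq\{\Lambda_j(-\delta)-\Lambda_j(\delta)\}+p^2\Lambda_j(-s-\delta)-q^2\Lambda_j(-s+\delta)+(q^2-p^2)\Lambda_j(-s)+O(\sqrt\varepsilon\,u_j).$$
The remainder is bounded by the third fact and does not depend on $\delta$. So (A3) holds with $\beta_j=-2pq\Lambda_j'(0)-(p^2+q^2)\Lambda_j'(-s)$.

Apply Proposition 4.3 with $A=A_1$, $J=\max\{j:u_j\ge A_1\varepsilon\}$ and $W_j=u_j/d_j^2$. By (4.4), the weighted average $\hat m$ satisfies
$$|\hat m-m|\lesssim\sqrt{\varepsilon/W}\asymp r_0(\varepsilon). \tag{4.10}$$

**The span.** Assume (4.10) and put $Z=X-\hat m$. Take $\sigma=s$, $\tau=s$, $t_0=\tilde s$ and
$$S_j(t)=\mathbb P_N\big[\tilde q\,\Psi_j(t-Z)-\tilde p\,\Psi_j(t+Z)-\tilde q\,\Psi_j(Z)+\tilde p\,\Psi_j(-Z)\big].$$
The $Y_k$ are shifts by $\pm(\hat m-m)$ of
$$Y_1^\circ=\mu_2-X,\qquad Y_2^\circ=X-\mu_1,\qquad Y_3^\circ=X-\mu_2,\qquad Y_4^\circ=\mu_1-X.$$
These four variables have densities at most $b_s$ on $[0,\infty)$. Thus (A2) follows from (4.10), Lemma 4.1(f) and convexity of $H^2$. This is where the fast rate for $\hat m$ is needed. As in (2.2), the other component cancels:
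$$M_j(\delta)=(q-p)\{\Lambda_j(\delta)-\Lambda_j(0)\}.$$
Since $|q-p|\ge2\eta$, (A3) holds.

The weights involve the unknown $\rho_j$, which we estimate on the third block. Compute the roots $t_j$ there, and put
$$\hat b_j=\mathbb P_N(y_j\le t_j-Z\le y_{j+1}),\qquad\hat v_j=u_j^2/\max(\hat b_j,u_j).$$
Apply the localization part of Proposition 4.3 with $A=A_2$, and let $j\le J_{A_2}$. The density of $Y_1^\circ$ lies between $\eta b_s$ and $b_s$, so its mass on $[x_j,x_{j+1}]$ is of order $u_j/\rho_j$. Shifting this cell by $s-t_j$ changes the mass by a relative amount $O(\lambda_j^{-1/3})$. By (4.7), so does passing to the empirical law. For large $A_2$ it follows that $\hat b_j\asymp u_j/\rho_j$ and $\hat v_j\asymp v_j$, with constants independent of $A_2$.

Let $J$ be the first index with $\hat v_J<A_2^2\varepsilon$. Since $v_{J_{A_2}}\lesssim A_2\varepsilon$, we have $J\le J_{A_2}$ for large $A_2$, and $A_2\varepsilon\le v_J\lesssim A_2^2\varepsilon$. Recompute the roots on the fourth block and average those with $j\le J$, using $W_j=\hat v_j/d_j^2$. By Proposition 4.3 and (4.4), the result $\hat s$ satisfies
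$$|\hat s-s|\lesssim\sqrt{\varepsilon/W}\asymp r_s(\varepsilon). \tag{4.11}$$

Set $\hat p=\tilde p$, $\hat\mu_1=\hat m-\hat s/2$ and $\hat\mu_2=\hat m+\hat s/2$. For $\hat R_p,\hat R_m,\hat R_s$ take large constant multiples of $\sqrt\varepsilon$ and of the observable quantities $\sqrt{\varepsilon/W}$ in (4.10) and (4.11). For each location take $\hat R_m+\hat R_s$, which is of order $r_s$ because $r_0\le r_s$. The five exceptional events have total probability at most $\alpha/2$.

**Known density.** Take $x_j=\bar G^{-1}(u_j)$, so that (4.3) holds and $\psi_j,\Lambda_j$ are known. For $\tau=\mu_2$ use $\sigma=0$, $t_0=\tilde\mu_2$ and
$$S_j(t)=\mathbb P_N\psi_j(X-t)-a_j,\qquad a_j=\tilde q\Lambda_j(0)+\tilde p\Lambda_j(-\tilde s).$$
Then $M_j(\delta)=q\Lambda_j(-\delta)+p\Lambda_j(-s-\delta)-a_j$. Condition (A3) follows from the three facts and from $\Lambda_j(y)\le\bar G(x_j)$ for $y\le0$. The weights used for the midpoint give the rate $r_0(\varepsilon)$. Reflection treats $\mu_1$, and hence also $m$ and $s$. □

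*Proof of Corollary 2.3.* The lower bound is Theorem 2.1. For $Q\in\mathcal B$, (4.2) shows that the events of Theorem 2.2 for $P$ and for $Q$ cannot be disjoint. At a common sample point, $|\tau(Q)-\tau(P)|\le2\hat R_\tau$ and $R_\tau(P)\asymp\hat R_\tau\asymp R_\tau(Q)$. □

### 4.4. Proofs for Section 3

*Proof of Proposition 3.1.* Let $v_s(x_*)=\varepsilon$. On $[0,x_*]$ we have $\rho_s^2\ge2\rho_s\bar G\ge2\varepsilon$. This range therefore contributes at most $\varepsilon^{-1/2}I_s$ to $I_0$.

The remaining range contributes at most $g(x_*)^2\int_{\bar G\ge\varepsilon}g/\bar G^2\le g(x_*)^2/\varepsilon$. Since $\varepsilon/w(x_*)=\rho_s(x_*)g(x_*)\ge2g(x_*)^2$, (4.1) gives $g(x_*)^4\lesssim\varepsilon I_s$. As $I_s\ge3/16$, we obtain $I_0\lesssim\varepsilon^{-1/2}I_s$ with an absolute constant. This proves the inequality.

In the example, put $h=\varepsilon^{1/4}$ and $t=1-x$. Then $g\asymp\rho_s\asymp h+t$ and $w\asymp t$. The integrals (2.1) are truncated at $t\asymp h^3$ and $t\asymp h^2$ respectively, so
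$$I_0\asymp\int_{h^3}^1\frac{h+t}{t^2}\,dt\asymp\varepsilon^{-1/2},\qquad I_s\asymp\int_{h^2}^1\frac{(h+t)^2}{t^2}\,dt\asymp1.\qquad\square$$

*Proof of Theorem 3.2.* We use Ingster's method of random signs (Ingster and Suslina, 2003). Compton and Valiant (2025) use a random construction for a similar purpose with one unimodal component.

Let $K=\lceil n^{2/9}\rceil$ and $h=1/K$. Let $\phi$ be the standard normal density. Fix a nonzero odd $C^2$ function $B$, supported in $[-1/4,1/4]$ and nonnegative on $(0,\infty)$. For $\omega\in\{-1,1\}^K$ put
$$g_\omega(x)=\phi(x)+\kappa h^2\sum_{l=1}^K\omega_lB(|x|/h-l).$$
The perturbation is supported in $[-2,2]$, has integral zero, and is $O(\kappa)$ together with its first two derivatives. For a small constant $\kappa$, $g_\omega$ is therefore an even log-concave density.

Let $P_\omega$ be the mixture with component $g_\omega$ and $(p,\mu_1,\mu_2)=(1/4,-3h/8,h/8)$. Let $P_0$ be the same mixture with component $\phi$. Denote their densities by $f_\omega$ and $f_0$. The characteristic function of $g_\omega$ satisfies
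$$\hat g_\omega(t/h)=e^{-t^2/(2h^2)}-2\kappa h^3\Big(\int B(y)\sin(ty)\,dy\Big)\sum_l\omega_l\sin(lt).$$
For $t\in[1,2]$ the integral is bounded away from zero, and $\sum_l\sin^2(lt)=K/2+O(1)$. By the Berry-Esseen theorem, for each such $t$ we have $|\hat g_\omega(t/h)|\gtrsim h^{5/2}$ for at least 99% of the sign vectors. By Markov's inequality, for at least 90% of the sign vectors this bound holds on a set $E_\omega\subset[1,2]$ of measure at least $0.9$. Let $\mathcal Q_n$ consist of the corresponding $P_\omega$ and their reflections about zero. The reflections have $p=3/4$.

**Assertion 2.** We can write $f_\omega-f_0=\sum_l\omega_l\Delta_l$, where the $\Delta_l$ have essentially disjoint supports, $\int\Delta_l=0$ and $\int\Delta_l^2/f_0\lesssim\kappa^2h^5$. Hence
$$1+\chi^2(E_\omega P_\omega^n,P_0^n)\le\prod_l\cosh\Big(n\int\Delta_l^2/f_0\Big)\le\exp(C\kappa^4n^2h^9)\le e^{C\kappa^4}.$$
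Since $P_0$ has mean zero, a Taylor expansion in $h$ shows that its squared Hellinger distance to its reflection is $O(h^6)=o(1/n)$. Discarding 10% of the sign vectors costs at most $0.1$ in total variation. For small $\kappa$ and large $n$, the averages of $P^n$ over the two halves of $\mathcal Q_n$ are thus within total variation distance $1/2$. This proves assertion 2.

**Assertion 1.** By reflection we may take $P=P_\omega$. Let $Q$ have density $f_*$, component $g_*$ and parameters $(p_*,\nu_1,\nu_2)$. We may assume that $H(P,Q)$ is smaller than a fixed constant. Then $g_*(0)\lesssim1$. Indeed, $f_\omega$ is bounded, while by Lemma 4.1(b) $Q$ gives mass at least $1-e^{-1}$ to a set of measure at most $2/g_*(0)$. It follows that $H^2(P,Q)\gtrsim\|f_\omega-f_*\|_2^2$.

Put
$$M(t)=\tfrac14e^{-3it/8}+\tfrac34e^{it/8},\qquad M_*(t)=p_*e^{it\nu_1/h}+(1-p_*)e^{it\nu_2/h},\qquad D=\operatorname{Im}(M\overline{M_*}).$$
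Since $\hat g_*$ is real, $\operatorname{Im}\{(\hat f_\omega-\hat f_*)(t/h)\overline{M_*(t)}\}=\hat g_\omega(t/h)D(t)$. Plancherel's theorem gives $H^2(P,Q)\gtrsim h^4\int_{E_\omega}D^2$.

We use the following inequality of Nazarov (1994). If $D$ is a linear combination of $k$ functions $e^{i\lambda t}$ with real $\lambda$, and $E$ is a subset of positive measure of an interval $U$, then $\sup_U|D|\le(C|U|/|E|)^{k-1}\sup_E|D|$ with an absolute constant $C$. Here $k\le8$. Take $U=[0,2]$, and let $E$ be the part of $E_\omega$ where $D^2$ is at most twice its average over $E_\omega$. Writing $\|D\|=\sup_{[0,2]}|D|$, we get
$$H(P,Q)\gtrsim h^2\|D\|.$$
It remains to show that $|p_*-1/4|\lesssim\|D\|$.

Let $\ell=\max(|\nu_1|,|\nu_2|)/h$. Any sequence of parameters with $\ell\to\infty$ has a subsequence along which
$$D(y/\ell)\to-p_\infty\sin(a_1y)-(1-p_\infty)\sin(a_2y),$$
where $\max(|a_1|,|a_2|)=1$ and $p_\infty\notin\{0,1/2,1\}$. This limit does not vanish identically. So there is a constant $\ell_0$ such that $\|D\|\gtrsim1$ whenever $\ell\ge\ell_0$.

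For $\ell\le\ell_0$, $D$ solves a monic linear differential equation of order 8 with bounded constant coefficients. By compactness, its derivatives at zero up to order 7 are $\lesssim\|D\|$. Near zero,
$$\operatorname{Im}\log M-\operatorname{Im}\log M_*=\arctan\{D/\operatorname{Re}(M\overline{M_*})\}.$$
The cumulants of orders 1, 3 and 5 of the two-point laws with characteristic functions $M$ and $M_*$ therefore differ by $O(\|D\|)$. The inverse cumulant map in the proof of Lemma 4.2 is locally Lipschitz, so $|p_*-1/4|\lesssim\|D\|$. Since $h^{-2}\lesssim n^{4/9}$, assertion 1 follows. □
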